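\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{question}{Question}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}

\begin{document}

\title{On time averages of the Student diffusion and the mixtures of Cufaro Petroni}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berg and Vignat proved that an average of independent Student t-variables with odd degrees of freedom is a mixture of Student t-variables with odd degrees of freedom and unchanged scale. They also proved that, outside the Cauchy case, the associated L\'evy process loses this property at non-integer times. We ask what happens when the steps are dependent. We extend the mixture property to Student t-vectors with a common odd number of degrees of freedom that are coupled through a Wishart precision matrix with prescribed nonpositive off-diagonal entries. We deduce that the time averages of the stationary Student diffusion with odd degrees of freedom have the property at every real time, and we compute their characteristic functions and tails. Conversely, if the number of degrees of freedom is not an odd integer, the average over a sufficiently short time is not a mixture over the degrees of freedom at all. The results hold in every dimension.
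\end{abstract}

\section{Introduction}

For $\nu>0$, let
\[
f_\nu(\bx)=A_{d,\nu}(1+|\bx|^2)^{-\nu-d/2},\qquad
A_{d,\nu}=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)},
\]
be the Student t-density on $\R^d$ with $2\nu$ degrees of freedom. It is the density of $\bG/\sqrt w$, where $\bG$ is a standard Gaussian vector and $w$ is an independent $\chi^2_{2\nu}$ variable. Its characteristic function is $k_\nu(|\mathbf u|)$, where $k_\nu(u)=2^{1-\nu}u^\nu K_\nu(u)/\Gamma(\nu)$ and $K_\nu$ is the Macdonald function. Throughout, $n$ is a nonnegative integer. One has $k_{n+1/2}(u)=e^{-u}q_n(u)$, where $q_n$ is the Bessel polynomial of degree $n$, whose coefficients are positive.

Cufaro Petroni \cite{cufaro} studied the random walk with independent steps of density $f_\nu$, and the L\'evy process that interpolates it. He conjectured that the position at time $c$, divided by $c$, has a density of the form
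\begin{equation}\label{eq:mixture}
\int_{(0,\infty)} f_\mu(\bx)\,\pi(d\mu)
\end{equation}
for a probability measure $\pi$. We call such a law a \emph{t-mixture}. Only the number of degrees of freedom is random in (\ref{eq:mixture}); the scale is fixed. For $\nu=n+\frac12$ and integer $c$, Berg and Vignat \cite[Th.~1]{BV} proved the conjecture, with $\pi$ carried by finitely many half-integers. For $n\ge1$ and non-integer $c$, they showed that no $\pi$ carried by the half-integers will do \cite[Th.~3]{BV}.

Here we keep the Student law of the steps and give up their independence. In continuous time the sum of the steps becomes the integral of a stationary process with marginal density $f_\nu$, and the classical example of such a process is the Student diffusion \cite{wong,heyde}. Our main result is that \emph{the average of the Student diffusion over $[0,c]$ is a t-mixture for every real $c>0$ if and only if $2\nu$ is an odd integer}. In that case it has exactly the expansion that is ruled out in \cite{BV} for the L\'evy process.

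\section{Three questions about dependent steps}

We begin with finitely many steps. Fix $\nu=n+\frac12$ and couplings $W_{ik}=W_{ki}\ge0$, $1\le i<k\le N$. On the set of symmetric positive definite $N\times N$ matrices $H$ with $H_{ik}=-W_{ik}$ for $i\neq k$, consider the measure
\begin{equation}\label{eq:mW}
m_W(dH)=(2\pi)^{-N/2}(\det H)^{\nu-1}e^{-\langle\one,H\one\rangle/2}\,dH_{11}\cdots dH_{NN},
\end{equation}
where $\one=(1,\dots,1)$. We shall see that it is finite. After normalization, it is the law of a standard Wishart matrix with $2\nu+N-1$ degrees of freedom given its off-diagonal entries. Draw $H$ from this law. Given $H$, let $\bX_1,\dots,\bX_N$ be jointly Gaussian centred vectors in $\R^d$ with $\E(\bX_i\bX_k^{T}\mid H)=(H^{-1})_{ik}\,\mathrm{Id}$. We call them \emph{Student t-vectors with couplings $W$}. For $W=0$ they are independent with density $f_\nu$.

\begin{question}
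Is every convex combination of Student t-vectors with couplings $W$ a t-mixture?
\end{question}

For any $\nu>0$, the \emph{Student diffusion} is the solution of
\begin{equation}\label{eq:sde}
d\bS_t=-(\nu-\tfrac12)\bS_t\,dt+\bS_t\,dB_t+d\bB_t ,
\end{equation}
where $B$ and $\bB$ are Brownian motions in $\R$ and $\R^d$, $\bS_0$ has density $f_\nu$, and the three are independent. Its generator is $(2f_\nu)^{-1}\operatorname{div}\bigl(f_\nu(\mathrm{Id}+\bx\bx^T)\nabla\bigr)$, and it is stationary. For $d=1$ it has the law of the Pearson diffusion $dS=-(\nu-\frac12)S\,dt+\sqrt{1+S^2}\,dB$. Put
\[
\bZ_c=\int_0^c\bS_t\,dt,\qquad c>0 .
\]

\begin{question}
If $2\nu$ is odd, is $c^{-1}\bZ_c$ a t-mixture for every real $c>0$?
\end{question}

\begin{question}
Can this happen for any other value of $\nu$?
\end{question}

The answers are yes, yes and no. They are given in Sections \ref{sec:one}--\ref{sec:three}, and the lemmas are collected in Section \ref{sec:lemmas}.

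For independent steps, the finite expansion goes back to Walker and Saw \cite{walker}. Its positivity was proved in \cite{BVlin}, and Atia and Zeng \cite{atia} found an explicit formula for two summands. For the Student diffusion, the work we know on time integrals concerns moments \cite{forman} and large deviations \cite{monthus}.

The measure (\ref{eq:mW}) is known in other contexts. Massam and Weso\l owski \cite{massam} studied it when the couplings form a tree, and Sabot, Tarr\`es and Zeng \cite{STZ} when $\nu=\frac12$. For $\nu=\frac12$, an integral of Letac and Weso\l owski \cite[Th.~2.2]{LW} implies that every convex combination is Cauchy, a phenomenon found by Pillai and Meng \cite{PM} in a different model. The same integral with other exponents is listed among the unsolved problems in \cite[Sect.~4.5]{LW}.

For $\nu=n+\frac12$ that integral is, after a change of variables, the partition function of the $\mathbb H^{2|2n+2}$ sigma model. Crawford \cite[Th.~1.3]{crawford} proved that it is polynomial and increasing in each coupling. For $n=1$ it is a sum over forests \cite{CJSSS,BCHS}, \cite[Th.~1.4]{crawford}, and the case $n=1$ of Question 1 can also be deduced from that formula and \cite[Th.~1]{BV}. Our proof treats all $n$ at once and uses no supersymmetry. The induction by Schur complements is borrowed from \cite{STZ,LW}.

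\section{First question: finite sums with odd degrees of freedom}\label{sec:one}

The mixing coefficients will be read off from one polynomial. Suppose for the moment that all $W_{ik}>0$. For $\phi\in(0,\infty)^N$, let $L=L(W,\phi)$ be the symmetric matrix with off-diagonal entries $-W_{ik}$ and $L\phi=0$. Then
\begin{equation}\label{eq:Lform}
\langle x,Lx\rangle=\sum_{i<k}W_{ik}\phi_i\phi_k\Bigl(\frac{x_i}{\phi_i}-\frac{x_k}{\phi_k}\Bigr)^2 ,
\end{equation}
so $L$ is positive semidefinite with kernel $\R\phi$. Its adjugate is therefore $D\phi\phi^T$ for a number $D=D(W,\phi)>0$; for $N=1$ the adjugate is $1$. For $\lambda\in\R^N$ define
\begin{equation}\label{eq:I}
I_N(W;\lambda)=(2\pi)^{-(N-1)/2}\int\langle\lambda,\phi\rangle^{2n+1}D^{n+1/2}e^{-\langle\one,L\one\rangle/2}\,d[\phi].
\end{equation}
The integrand depends only on the ray through $\phi$. The measure $d[\phi]$ on rays is $\prod_{i\ne p}d\phi_i/\phi_i$ in the normalization $\phi_p=1$, and it does not depend on $p$. The integral converges by (\ref{eq:Lform}), it is invariant under relabelling of the indices, and $I_1=\lambda_1^{2n+1}$. By Lemma \ref{lem:positive}, $I_N$ is a polynomial, and this defines it for all $W$. In expressions such as $W+waa^T$, diagonal entries are ignored.

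\begin{thm}\label{thm:finite}
Let $\bX_1,\dots,\bX_N$ be Student t-vectors with $2n+1$ degrees of freedom and couplings $W_{ik}\ge0$. Each $\bX_i$ has density $f_{n+1/2}$. If $a_i\ge0$ and $\sum a_i=1$, then $\sum a_i\bX_i$ has density
\[
\sum_{j=n}^{nN}\beta_jf_{j+1/2},\qquad \beta_j\ge0,\quad \sum_j\beta_j=1 .
\]
The coefficients are the same for all $d$. With $[w^r]$ denoting the coefficient of $w^r$,
\begin{equation}\label{eq:beta}
\beta_j=\frac{(2j-1)!!}{(2n-1)!!}\,\frac{[w^{j-n}]\,I_N(W+waa^T;a)}{I_N(W;e_1)},\qquad e_1=(1,0,\dots,0).
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:positive},
\[
I_N(W+waa^T;a)=\sum_{j=n}^{nN}p_j(a)w^{j-n},
\]
where the $p_j$ are polynomials in $a$ with nonnegative coefficients. Assume first that all $a_i>0$. By Lemma \ref{lem:density}, the image of $m_W$ under $H\mapsto w=1/\langle a,H^{-1}a\rangle$ has density
\[
\sum_{j=n}^{nN}(2j-1)!!\,p_j(a)\,\frac{w^{j-1/2}e^{-w/2}}{\sqrt{2\pi}\,(2j-1)!!}.
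\]
The last fraction is the $\chi^2_{2j+1}$ density. Thus $m_W$ has finite mass $\sum_j(2j-1)!!\,p_j(a)$. This mass does not depend on $a$, and letting $a\to e_1$ shows that it equals $(2n-1)!!\,I_N(W;e_1)$.

Given $H$, the vector $\sum a_i\bX_i$ is centred Gaussian with covariance $w^{-1}\mathrm{Id}$. This proves the expansion and (\ref{eq:beta}) for positive weights, and both extend to $a_i\ge0$ by continuity. If one weight equals $1$, then $aa^T$ is diagonal and only the term $j=n$ remains.
\end{proof}

Nearest-neighbour couplings give a walk with Markov dependent steps.

\begin{cor}\label{cor:chain}
Let $\nu=n+\frac12$ and $\omega>0$. Let $\bX_1$ have density $f_\nu$, and put
\begin{equation}\label{eq:chain}
\bX_i=R_i\bX_{i-1}+\sqrt{R_i/\omega}\;\bG_i,\qquad i\ge2 .
\end{equation}
Here the $\bG_i$ are standard Gaussian, the $R_i$ have density proportional to $r^{-\nu-1}e^{-\omega(r+1/r)/2}$ on $(0,\infty)$, and $\bX_1$, the $\bG_i$ and the $R_i$ are independent. This Markov chain is stationary, and every convex combination of $\bX_1,\dots,\bX_N$ has a density $\sum_{j=n}^{nN}\beta_jf_{j+1/2}$ with $\beta_j\ge0$.
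\end{cor}

\begin{proof}
Take $W_{i,i+1}=\omega$ and all other couplings zero. Put $h_N=H_{NN}$ and $h_i=H_{ii}-\omega^2/h_{i+1}$ for $i<N$. Then
\[
\langle x,Hx\rangle=h_1x_1^2+\sum_{i=2}^Nh_i\Bigl(x_i-\frac{\omega}{h_i}x_{i-1}\Bigr)^2,\qquad \det H=h_1\cdots h_N .
\]
The new variables range over $(0,\infty)^N$ and the Jacobian is $1$. So the $h_i$ are independent, $h_1$ is $\chi^2_{2\nu}$, and the others have density proportional to $h^{\nu-1}e^{-(h-\omega)^2/(2h)}$. With $R_i=\omega/h_i$, the Gaussian vectors with precision matrix $H$ satisfy (\ref{eq:chain}). Theorem \ref{thm:finite} applies.
\end{proof}

The sign condition in Theorem \ref{thm:finite} cannot be dropped. If $N=2$ and $W_{12}=-\omega$, then $(\bX_1,-\bX_2)$ satisfies (\ref{eq:chain}), so $(\bX_1+\bX_2)/2\to0$ in probability as $\omega\to\infty$. This is impossible for convex combinations of finitely many fixed densities.

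Berg and Vignat remark that they have no expression for their coefficients that displays their sign. For a common number of degrees of freedom, Lemma \ref{lem:positive} computes (\ref{eq:beta}) without any subtraction. For three degrees of freedom the outcome is a sum over forests, as one expects from \cite{CJSSS,BCHS}.

\begin{cor}
Let $n=1$. Let $F$ run over the forests with vertex set $\{1,\dots,N\}$ and $T$ over the components of $F$, isolated vertices included. Then
\begin{equation}\label{eq:forest}
I_N(W;\lambda)=\sum_F\Bigl(\prod_{ik\in F}W_{ik}\Bigr)\sum_T\Bigl(\sum_{i\in T}\lambda_i\Bigr)^3 .
\end{equation}
In particular, for $W=0$ and $a_i=1/N$, and with $|T|$ the number of vertices of $T$,
\[
\beta_j=\frac{(2j-1)!!}{N^{2j+1}}\sum_{F\text{ with }j-1\text{ edges}}\ \sum_T|T|^3 .
\]
\end{cor}

\begin{proof}
Call the right side of (\ref{eq:forest}) $J_N$. We have $J_1=I_1$. Suppose $J_N=I_N$, and use the notation of Lemma \ref{lem:positive}. The degree count in its proof applies to $J_{N+1}$ too. By symmetry it is therefore enough to compare the monomials of degree at most $2$ at the index $0$. In $I_{N+1}$ they add up to
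\[
(1+\tau)P_0+P_1=I_N+\sum_k\eta_k\Bigl(I_N+\lambda_0\frac{\partial I_N}{\partial\lambda_k}\Bigr)
+\sum_{i<k}\eta_i\eta_k\frac{\partial I_N}{\partial W_{ik}} .
\]
In $J_{N+1}$ the same three terms come from the forests in which $0$ has no neighbour, one neighbour $k$, or two neighbours $i,k$. In the last case one replaces the path $i,0,k$ by the edge $ik$. The formula for $\beta_j$ follows from (\ref{eq:beta}).
\end{proof}

\section{Second question: real sampling times and odd degrees of freedom}\label{sec:two}

With $\mathcal E_t=e^{B_t-\nu t}$, the solution of (\ref{eq:sde}) is
\begin{equation}\label{eq:solution}
\bS_t=\mathcal E_t\Bigl(\bS_0+\int_0^t\mathcal E_s^{-1}\,d\bB_s\Bigr).
\end{equation}

\begin{thm}\label{thm:diffusion}
Let $\nu=n+\frac12$, and let $\rho$ be a probability measure with compact support in $[0,\infty)$. Then $\int\bS_t\,\rho(dt)$ has density
\begin{equation}\label{eq:series}
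\sum_{j=n}^{\infty}\beta_jf_{j+1/2},\qquad \beta_j\ge0,\quad\sum_j\beta_j=1,
\end{equation}
with coefficients that are the same for all $d$. In particular, $c^{-1}\bZ_c$ has a density of this form for every real $c>0$.
\end{thm}

\begin{proof}
Consider the chain (\ref{eq:chain}) for integer $\omega$. By Lemma \ref{lem:limit}, the process $\bX_{1+\lfloor\omega t\rfloor}$ converges in law to $\bS$ as $\omega\to\infty$. Integration against $\rho$ is continuous in the Skorokhod topology at every continuous path. Hence $\int\bX_{1+\lfloor\omega t\rfloor}\rho(dt)$ converges in law to $\int\bS_t\,\rho(dt)$.

The first integral is a finite convex combination of the $\bX_i$. By Corollary \ref{cor:chain} its characteristic function is $\sum_{j\ge n}\beta_j^{(\omega)}k_{j+1/2}(|\mathbf u|)$, where the probability $\beta^{(\omega)}$ does not depend on $d$. Along a subsequence, $\beta^{(\omega)}$ converges weakly to a probability $\beta$ on the compact space $\{n,n+1,\dots\}\cup\{\infty\}$. Now $k_{j+1/2}(u)=\E\exp(-u^2/(2\chi^2_{2j+1}))\to1$ as $j\to\infty$. So the characteristic function of $\int\bS_t\,\rho(dt)$ is
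\[
\beta_\infty+\sum_{j\ge n}\beta_jk_{j+1/2}(|\mathbf u|),
\]
and $\beta_\infty$ is the mass of its law at the origin.

By (\ref{eq:solution}), given $B$ and $\bB$, the vector $\int\bS_t\,\rho(dt)$ is a positive multiple of $\bS_0$ plus a constant. Its law therefore has no atom, and $\beta_\infty=0$.
\end{proof}

Write $\varphi_c(|\mathbf u|)$ for the characteristic function of $c^{-1}\bZ_c$, and $\beta_j(c)$ for its coefficients in (\ref{eq:series}). Part (i) below expresses $\varphi_c$ through a matrix of order $n+1$, an instance of quasi-exact solvability \cite{turbiner}. Part (ii) is the counterpart of Theorem 2 and Corollary 1 of \cite{BV}.

\begin{cor}
Let $\nu=n+\frac12$ and $c>0$.
\begin{enumerate}
\item[(i)] For $v>0$, define $\mathcal A_v$ on the polynomials in $y$ of degree at most $n$ by
\[
\mathcal A_vy^k=kv\,y^{k-1}-\tfrac12k(2n+1-k)\,y^k+(n-k)\,y^{k+1}.
\]
Then $e^{cv}\varphi_c(cv)=\sum_j\beta_j(c)q_j(cv)=(e^{c\mathcal A_v}q_n)(0)$.
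\item[(ii)] As $|\bx|\to\infty$, the density of $\bZ_c$ is equivalent to $c^{2\nu}\beta_n(c)A_{d,\nu}|\bx|^{-2\nu-d}$, and
\[
\beta_n(c)=\E\Bigl[\Bigl(\frac1c\int_0^ce^{B_t-\nu t}\,dt\Bigr)^{2n+1}\Bigr].
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) We have $\mathcal A_vp=\frac12y^2p''+(v-ny-y^2)p'+nyp$, and hence
\[
\Bigl(\tfrac12y^2\partial_y^2+(v-ny)\partial_y-\tfrac12y^2+v\Bigr)(e^{-y}p)=e^{-y}\mathcal A_vp .
\]
Let $Y\ge0$ be the process of Lemma \ref{lem:FK}, and let $p_s=e^{(c-s)\mathcal A_v}q_n$. By It\^o's formula,
\[
p_s(Y_s)\exp\Bigl(vs-Y_s-\frac12\int_0^sY_r^2\,dr\Bigr),\qquad 0\le s\le c,
\]
is a local martingale. It is bounded, so its expectations at $s=0$ and $s=c$ agree. By Lemma \ref{lem:FK} this is the assertion.

(ii) Since $A_{d,j+1/2}=O(j^{d/2})$, the terms $j>n$ of (\ref{eq:series}) add up to $O(|\bx|^{-2\nu-d-2})$. So the density of $\bZ_c$, divided by $f_\nu$, tends to $c^{2\nu}\beta_n(c)$.

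On the other hand, (\ref{eq:Zc}) below gives $\bZ_c=U_0\bS_0+\mathbf V$. Here $U_0=\int_0^c\mathcal E_t\,dt$ is independent of $\bS_0$, and $U_0$ and $\mathbf V$ have moments of all orders. The function $x^{2\nu}\mathbb P(|\bS_0|>x)$ is bounded and has a positive limit. By dominated convergence,
\[
\mathbb P(|\bZ_c|>x)\sim\mathbb P(U_0|\bS_0|>x)\sim\E(U_0^{2\nu})\,\mathbb P(|\bS_0|>x).
\]
Hence $c^{2\nu}\beta_n(c)=\E(U_0^{2\nu})>0$.
\end{proof}

For $n=0$, part (i) says that $c^{-1}\bZ_c$ is standard Cauchy for every $c$. For three degrees of freedom, the case worked out in \cite{cufaro} for the L\'evy process, it gives
\[
\sum_{j\ge1}\beta_j(c)q_j(cv)=e^{-c/2}\Bigl(\cosh cs+\frac{v+1/2}{s}\sinh cs\Bigr),\qquad s=\sqrt{v+\tfrac14}.
\]

\section{Third question: the other degrees of freedom}\label{sec:three}

As in \cite[Th.~3]{BV}, the obstruction is a branch point of a function that would have to be entire. Here it appears in the limit $c\to0$.

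\begin{thm}\label{thm:converse}
Let $\nu>0$, and suppose that $2\nu$ is not an odd integer. Then there is $c_0>0$ such that $c^{-1}\bZ_c$ is not a t-mixture for any $c\in(0,c_0)$.
\end{thm}

\begin{proof}
Suppose that $\varphi_c=\int k_\mu\,\pi_c(d\mu)$ along a sequence $c\to0$. For $\mu\ge0$ and $z>0$ put
\[
r_c(\mu,z)=z^{\mu-\nu}\frac{K_\mu(z/c)K_\nu(1/c)}{K_\mu(1/c)K_\nu(z/c)},
\qquad\text{and let}\qquad
\sigma_c(d\mu)=\frac{k_\mu(1/c)}{k_\nu(1/c)}\,\pi_c(d\mu).
\]
By Lemma \ref{lem:small},
\begin{equation}\label{eq:F}
\int r_c(\mu,z)\,\sigma_c(d\mu)=\frac{\varphi_c(z/c)}{k_\nu(z/c)}\longrightarrow
F(z):=\Bigl(\frac{\sinh\sqrt z}{\sqrt z}\Bigr)^{\nu-1/2}.
\end{equation}
The case $z=1$ shows that the masses of the $\sigma_c$ are bounded. Passing to a subsequence, we may assume that $\sigma_c$ converges vaguely on $[0,\infty)$ to a measure $\sigma$. As $x\to\infty$, we have $K_\mu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ uniformly for bounded $\mu$. Hence $r_c(\mu,z)\to z^{\mu-\nu}$ uniformly for bounded $\mu$.

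Next we control large $\mu$. The function $K_\mu(x)=\frac12\int_\R e^{\mu s-x\cosh s}ds$ is log-convex in $\mu$. Therefore
\[
\frac{d}{dx}\log\bigl(x^\mu K_\mu(x)\bigr)=-\frac{K_{\mu-1}(x)}{K_\mu(x)}
\]
increases with $\mu$, and so does $r_c(\mu,2z)/r_c(\mu,z)$. For $M>0$ it follows that
\[
\int_{\mu>M}r_c(\mu,z)\,\sigma_c(d\mu)\le\frac{r_c(M,z)}{r_c(M,2z)}\int r_c(\mu,2z)\,\sigma_c(d\mu)
\longrightarrow2^{\nu-M}F(2z).
\]
The limit is small for large $M$, so (\ref{eq:F}) gives $F(z)=\int z^{\mu-\nu}\sigma(d\mu)$ for every $z>0$.

Consequently $G(\zeta)=\int e^{2\zeta(\mu-\nu)}\sigma(d\mu)$ is an entire function, equal to $F(e^{2\zeta})$ for real $\zeta$. The identity
\[
\frac{G'(\zeta)}{G(\zeta)}=(\nu-\tfrac12)\bigl(e^\zeta\coth e^\zeta-1\bigr)
\]
holds on $\R$, hence as an identity of meromorphic functions. At a point where $e^\zeta=i\pi$, the right side has residue $\nu-\frac12$. The residue of the left side is the order of vanishing of $G$, a nonnegative integer. So $2\nu$ is odd, a contradiction.
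\end{proof}

\section{Lemmas for Theorems \ref{thm:finite}, \ref{thm:diffusion} and \ref{thm:converse}}\label{sec:lemmas}

In Lemmas \ref{lem:recursion}--\ref{lem:limit}, $\nu=n+\frac12$. In passing from $N$ to $N+1$ we call the new index $0$. We keep the letters $W$ and $\lambda$ for the variables with indices in $\{1,\dots,N\}$, and we put
\[
\eta_k=W_{0k},\qquad \tau=\eta_1+\dots+\eta_N .
\]

\begin{lem}\label{lem:recursion}
If $N\ge1$ and all couplings are positive, then
\[
I_{N+1}=\frac1{\sqrt{2\pi}}\int_0^\infty h^{n-1/2}e^{-(h-\tau)^2/(2h)}\,
I_N\Bigl(W+\frac{\eta\eta^T}{h};\,\lambda+\frac{\lambda_0\eta}{h}\Bigr)\,dh .
\]
\end{lem}

\begin{proof}
Let $\hat L$ and $\hat D$ be the matrix and the number attached to the vector $(\phi_0,\phi)$. Put $h=\hat L_{00}=\langle\eta,\phi\rangle/\phi_0$. The Schur complement $L$ of this entry has off-diagonal entries $-W_{ik}-\eta_i\eta_k/h$ and annihilates $\phi$. So $L=L(W+\eta\eta^T/h,\phi)$. Deleting row and column $1$ from $\hat L$ and $L$ and comparing determinants gives $\hat D=hD$. Moreover,
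\[
\langle\one,\hat L\one\rangle=\frac{(h-\tau)^2}{h}+\langle\one,L\one\rangle,\qquad
\lambda_0\phi_0+\langle\lambda,\phi\rangle=\Bigl\langle\lambda+\frac{\lambda_0\eta}{h},\phi\Bigr\rangle .
\]
In (\ref{eq:I}), normalize $\phi_1=1$ and replace the variable $\phi_0$ by $h$. The measure $d\phi_0/\phi_0$ becomes $dh/h$, and the formula follows.
\end{proof}

For $k\in\mathbb Z$ and $\tau>0$, let
\[
\theta_k(\tau)=\frac1{\sqrt{2\pi}}\int_0^\infty h^{k-1/2}e^{-(h-\tau)^2/(2h)}dh
=\sqrt{2/\pi}\;e^\tau\tau^{k+1/2}K_{k+1/2}(\tau).
\]
For $k\ge0$ we have $\theta_k=(2k-1)!!\,q_k$, and $K_{-\mu}=K_\mu$ gives $\theta_{-k-1}=\tau^{-2k-1}\theta_k$. So for $k<0$, $\theta_k$ is a linear combination of the powers $\tau^m$ with $2k+1\le m\le k$.

The \emph{degree at $i$} of a monomial will mean its total degree in $\lambda_i$ and the $W_{ik}$, $k\ne i$.

\begin{lem}\label{lem:positive}
For every $N\ge1$, $I_N$ is a polynomial in $(W,\lambda)$ with nonnegative coefficients. It is homogeneous of degree $2n+1$ in $\lambda$ and has total degree at most $n(N-1)$ in $W$. Define polynomials $P_r$ by
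\[
I_N\Bigl(W+\frac{\eta\eta^T}{h};\,\lambda+\frac{\lambda_0\eta}{h}\Bigr)=\sum_{r\ge0}P_r\,h^{-r}.
\]
Every monomial of $I_{N+1}$ has degree at most $2n$ at some index. A monomial of degree at most $2n$ at $0$ has the same coefficient in $I_{N+1}$ as in $\sum_{r=0}^nP_r\,\theta_{n-r}(\tau)$.
\end{lem}

\begin{proof}
The assertions about $I_N$ hold for $N=1$. Assume them for $N$. Then $P_r$ has nonnegative coefficients. Each factor $1/h$ arises by replacing some $W_{ik}$ by $\eta_i\eta_k$ or some $\lambda_k$ by $\lambda_0\eta_k$. Hence $P_r$ is homogeneous of degree $2r$ in $(\eta,\lambda_0)$, and has degree at most $n(N-1)+r$ in $(W,\eta)$. Lemma \ref{lem:recursion} gives the finite sum
\begin{equation}\label{eq:rec}
I_{N+1}=\sum_{r\ge0}P_r\,\theta_{n-r}(\tau).
\end{equation}

We first show that this is a polynomial. If $N=1$, then $P_r=\binom{2n+1}{r}\lambda_1^{2n+1-r}\lambda_0^r\tau^r$, and $\tau^r\theta_{n-r}(\tau)$ is a polynomial for $0\le r\le2n+1$. If $N\ge2$, then (\ref{eq:rec}) is a rational function whose denominator divides a power of $\tau=\sum_{k\ne0}W_{0k}$. By symmetry the denominator also divides a power of $\sum_{k\ne1}W_{1k}$. These two linear forms are not proportional, so the denominator is constant.

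The highest power in $\theta_{n-r}$ is $\tau^{n-r}$, so $I_{N+1}$ has degree at most $nN$ in the couplings. By (\ref{eq:I}) it is homogeneous of degree $2n+1$ in $(\lambda_0,\lambda)$. Thus the degrees of any of its monomials at the $N+1$ indices add up to at most
\[
2nN+2n+1<(2n+1)(N+1),
\]
and one of them is at most $2n$. By symmetry we may suppose that it is the degree at $0$.

A term of (\ref{eq:rec}) with $r>n$ is a sum of rational functions that are homogeneous in $(\eta,\lambda_0)$ of degree at least $2r+2(n-r)+1=2n+1$. The decomposition into homogeneous parts is unique. So the parts of $I_{N+1}$ of degree at most $2n$ in $(\eta,\lambda_0)$ come only from the terms with $r\le n$. These terms are polynomials with nonnegative coefficients, which completes the induction.
\end{proof}

\begin{lem}\label{lem:density}
Let $W_{ik}\ge0$, $a_i>0$ and $\sum a_i=1$. The image of $m_W$ under $H\mapsto w=1/\langle a,H^{-1}a\rangle$ has density
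\[
(2\pi)^{-1/2}\,w^{n-1/2}e^{-w/2}\,I_N(W+waa^T;a),\qquad w>0 .
\]
\end{lem}

\begin{proof}
Put $\psi=H^{-1}a$ and $L=H-waa^T$. Then $L\psi=0$, and $L$ is positive semidefinite by the Cauchy--Schwarz inequality. Its off-diagonal entries $-W_{ik}-wa_ia_k$ are negative. By the Perron--Frobenius theorem its kernel is spanned by a positive vector. Since $\langle a,\psi\rangle>0$, the vector $\psi$ is positive, and $L=L(W+waa^T,\psi)$.

Conversely, let $\psi\in(0,\infty)^N$ and $w=1/\langle a,\psi\rangle$. By (\ref{eq:Lform}), the matrix obtained by adding $waa^T$ to $L(W+waa^T,\psi)$ is positive definite. It has off-diagonal entries $-W_{ik}$ and maps $\psi$ to $a$. So $H\mapsto\psi$ is a smooth bijection onto $(0,\infty)^N$.

Differentiating $H\psi=a$ gives $\psi_i\,dH_{ii}=-(H\,d\psi)_i$. Writing $\psi=\phi/(w\langle a,\phi\rangle)$, we obtain
\[
\prod_idH_{ii}=\det H\,\prod_i\frac{d\psi_i}{\psi_i}=\det H\;d[\phi]\,\frac{dw}{w}.
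\]
Finally, $L$ is singular with adjugate $D\phi\phi^T$, so $\det H=wD\langle a,\phi\rangle^2$. Also $\langle\one,H\one\rangle=\langle\one,L\one\rangle+w$. Insert these in (\ref{eq:mW}) and integrate over the rays.
\end{proof}

\begin{lem}\label{lem:limit}
As $\omega\to\infty$ through the integers, the process $(\bX_{1+\lfloor\omega t\rfloor})_{t\ge0}$ defined by (\ref{eq:chain}) converges in law to $(\bS_t)_{t\ge0}$ in the Skorokhod space.
\end{lem}

\begin{proof}
The expansion of $K_\mu$ at infinity gives
\[
\E R_i^k=\frac{K_{\nu-k}(\omega)}{K_\nu(\omega)}=1+\frac{k(k-2\nu)}{2\omega}+O(\omega^{-2}).
\]
Hence $\omega\E(R_i-1)\to\frac12-\nu$, $\omega\E(R_i-1)^2\to1$ and $\omega\E(R_i-1)^4\to0$. The step of the chain from $\bx$ is $\Delta=(R_i-1)\bx+\sqrt{R_i/\omega}\,\bG_i$. Uniformly for bounded $\bx$,
\[
\omega\,\E\Delta\to-(\nu-\tfrac12)\bx,\qquad
\omega\,\E\Delta\Delta^T\to\mathrm{Id}+\bx\bx^T,\qquad
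\omega\,\E|\Delta|^4\to0 .
\]
The first two limits are the drift and the diffusion matrix of (\ref{eq:sde}). By \cite[Ch.~7, Cor.~4.2]{EK}, these three limits imply convergence in law, provided that the initial laws converge and the limiting martingale problem is well posed. Here the initial law is fixed, and (\ref{eq:sde}) has Lipschitz coefficients.
\end{proof}

In the last two lemmas $\nu>0$ is arbitrary, and $\alpha=\nu-\frac12$.

\begin{lem}\label{lem:FK}
Let $v>0$, and let $Y$ solve $dY_s=(v-\alpha Y_s)\,ds+Y_s\,dB'_s$ with $Y_0=0$, where $B'$ is a Brownian motion. Then $Y\ge0$ and
\[
\varphi_c(cv)=\E\Bigl[k_\nu(Y_c)\exp\Bigl(-\frac12\int_0^cY_s^2\,ds\Bigr)\Bigr].
\]
\end{lem}

\begin{proof}
Condition on $B$ and integrate (\ref{eq:solution}). This gives
\begin{equation}\label{eq:Zc}
\bZ_c=U_0\bS_0+\int_0^cU_s\,d\bB_s,\qquad U_s=\int_s^c\frac{\mathcal E_t}{\mathcal E_s}\,dt .
\end{equation}
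Hence $\varphi_c(cv)=\E\bigl[k_\nu(vU_0)\exp(-\frac12\int_0^cv^2U_s^2\,ds)\bigr]$. With $B'_s=B_c-B_{c-s}$ we have
\[
vU_{c-s}=v\int_0^se^{B'_s-B'_r-\nu(s-r)}\,dr,
\]
and this is the solution $Y_s$ of the stated linear equation.
\end{proof}

\begin{lem}\label{lem:small}
For every $z>0$,
\[
\lim_{c\to0}\frac{\varphi_c(z/c)}{k_\nu(z/c)}=\Bigl(\frac{\sinh\sqrt z}{\sqrt z}\Bigr)^{\alpha}.
\]
\end{lem}

\begin{proof}
Take $c\le1$ and $v=z/c^2$ in Lemma \ref{lem:FK}. The local martingale
\[
M_s=\exp\Bigl(-\int_0^sY\,dB'-\frac12\int_0^sY^2dr\Bigr)
=\exp\Bigl(vs-Y_s-\int_0^s\bigl(\alpha Y+\tfrac12Y^2\bigr)dr\Bigr)
\]
is bounded on $[0,c]$, so it is a martingale. Let $\tilde\E$ denote expectation under the probability with density $M_c$. By Girsanov's theorem, $y_s=cY_{cs}$ satisfies
\begin{equation}\label{eq:y}
dy_s=(z-y_s^2-\alpha cy_s)\,ds+\sqrt c\,y_s\,db_s,\qquad y_0=0,\quad 0\le s\le1,
\end{equation}
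where $b$ is a Brownian motion under the new probability. With $\kappa(x)=e^xk_\nu(x)$, Lemma \ref{lem:FK} becomes
\begin{equation}\label{eq:ratio}
\frac{\varphi_c(z/c)}{k_\nu(z/c)}=\tilde\E\Bigl[\frac{\kappa(y_1/c)}{\kappa(z/c)}\exp\Bigl(\alpha\int_0^1y_s\,ds\Bigr)\Bigr].
\end{equation}

Put $g_s=e^{\sqrt c\,b_s-\nu cs}$ and $\Lambda=\exp(\sqrt c\,\sup_{s\le1}|b_s|+\nu c)$, so that $\Lambda^{-1}\le g\le\Lambda$. The function $\xi=y/g$ solves the ordinary differential equation $\xi'=z/g-g\xi^2$ with $\xi_0=0$. Let $\bar y_s=\sqrt z\tanh(s\sqrt z)$, which solves $\bar y'=z-\bar y^2$. Then $\Lambda\bar y$ is a supersolution and $\bar y/\Lambda$ is a subsolution of the equation for $\xi$. Therefore
\begin{equation}\label{eq:sandwich}
\Lambda^{-2}\bar y_s\le y_s\le\Lambda^2\bar y_s,\qquad 0\le s\le1 .
\end{equation}
As $c\to0$, $\Lambda\to1$ in probability. The function $\kappa$ is continuous and positive on $[0,\infty)$, and $\kappa(x)/x^\alpha$ has a positive limit at infinity. So the variable inside the expectation (\ref{eq:ratio}) converges in probability to
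\[
\Bigl(\frac{\tanh\sqrt z}{\sqrt z}\Bigr)^\alpha(\cosh\sqrt z)^\alpha
=\Bigl(\frac{\sinh\sqrt z}{\sqrt z}\Bigr)^\alpha .
\]

It remains to prove uniform integrability. We show that each moment of each of the two factors is bounded for $c\le1$. The ratio $\kappa(x)/(1+x)^\alpha$ is bounded above and away from zero. By (\ref{eq:sandwich}), the first factor is thus at most $C\Lambda^{2|\alpha|}$, with $C$ depending only on $\nu$ and $z$. Each moment of $\Lambda$ is bounded for $c\le1$.

For the second factor, integrating (\ref{eq:y}) gives
\[
\sqrt c\int_0^1y\,db-\frac c2\int_0^1y^2ds\ \ge\ -z+\int_0^1\bigl(\tfrac12y^2-|\alpha|y\bigr)ds .
\]
The exponential of the left side has expectation at most $1$. For $p>0$ we have $py\le\frac12y^2-|\alpha|y+\frac12(p+|\alpha|)^2$, and so
\[
\tilde\E\exp\Bigl(p\int_0^1y\,ds\Bigr)\le\exp\Bigl(z+\tfrac12(p+|\alpha|)^2\Bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

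For a common odd number of degrees of freedom, the mixture property of Student averages survives arbitrary nonnegative couplings between the steps. It passes to the Student diffusion, where it holds at all real times, and among Student diffusions this characterizes the odd degrees of freedom. When $2\nu$ is not odd, Theorem \ref{thm:converse} excludes only small times. We have not decided whether the property then fails at every time.

\end{document}
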